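# ON THE AVOIDABLE PART OF THE SECOND-ORDER ERROR OF STOCHASTIC TRACKING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation expansion of Aguech, Moulines and Priouret shows that dependence between regressors affects the tracking error of the LMS at second order. We ask how much of this penalty is due to the algorithm. For a slow Gaussian random walk and stationary mixing regressors, exactly three quarters of the penalty is unavoidable when the error is weighted by the regressor covariance. The last quarter can be removed only by remembering past regressors. An algorithm that retains $m$ nats of information about them pays at least $D(m)$ in addition, where $D$ is the distortion-rate function of an explicit Gaussian matrix. This bound is attained for every $m$ in a class of models that includes the original example. In all cases, a tuned LMS is second-order optimal among algorithms, linear or not, that retain no such information.

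**Keywords:** 60G35, 93E11, 93E12, 94A34

## 1. Introduction

A standard model for a slowly varying system is the regression

$$y_t=\phi_t^T\theta_t+v_t,\qquad \theta_{t+1}=\theta_t+w_{t+1},\qquad t\ge0. \tag{1}$$

The regressors $\phi_t\in\mathbb R^d$ are stationary, the measurement noise $v_t$ has variance one, and the lag noise $w_t$ has covariance $\gamma^2I$, with $\gamma$ small. Other nondegenerate noise covariances reduce to these by a linear change of variables. The parameter is usually tracked by a recursion

$$\hat\theta_{t+1}=\hat\theta_t+g_t(y_t-\phi_t^T\hat\theta_t), \tag{2}$$

whose error $\tilde\theta_t=\hat\theta_t-\theta_t$ obeys

$$\tilde\theta_{t+1}=(I-g_t\phi_t^T)\tilde\theta_t+g_tv_t-w_{t+1}. \tag{3}$$

Put $F_t=\phi_t\phi_t^T$, $R=EF_t$, $Z_t=R-F_t$ and $A=R^{1/2}$. To first order in $\gamma$, the smallest possible error covariance is $\gamma A^{-1}$. It is reached by the Kalman filter, and also by the Least Mean Square algorithm (LMS) with gain $\gamma A^{-1}\phi_t$. For this theory see Ljung and Gunnarsson (1990), Guo and Ljung (1995), and Ravikanth and Meyn (1999). By the *tuned LMS* we mean (2) with the normalized gain

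$$\bar g_t=\frac{\gamma A^{-1}\phi_t}{1+\gamma\phi_t^TA^{-1}\phi_t}. \tag{4}$$

First-order theory does not see the dependence between successive regressors. Aguech, Moulines and Priouret (2000), hereafter AMP, expanded the error of (2) to any order. For autoregressive regressors with coefficient $\kappa$, they found a second-order term that grows like $1/(1-\kappa^2)$. Related expansions are given by Butterweck (1999), Durmus *et al* (2022), and Li and Wu (2026).

Each of these works analyzes a given algorithm. They leave open whether the second-order penalty comes from the algorithm or from the data, and what is needed to reduce it. We answer by computing the second-order term of the optimal error, first over all algorithms and then under a constraint on memory.

Memory lower bounds for regression with a fixed parameter were obtained by Sharan, Sidford and Valiant (2019). Jenkinson Alvarez (2026) bounds the loss, at one further update, from encoding the past in finitely many bits. Kumar *et al* (2023) measure the capacity of a scalar LMS by a mutual information and limit it by injecting Gaussian noise. We use both devices, but charge only for information about the regressors. The idea that the random part of the observed information matters at second order goes back to Fisher; see Efron and Hinkley (1978).

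## 2. Perturbation of the Riccati equation: the method

Let $\hat\theta^K_t$ and $P_t$ be the conditional mean and covariance of $\theta_t$, given the regressors and $y_0,\dots,y_{t-1}$. Set $X_t=\gamma(P_t^{-1}+F_t)$ and $\nu_t=y_t-\phi_t^T\hat\theta_t^K$. The Kalman equations read

$$\hat\theta^K_{t+1}=\hat\theta^K_t+K_t\nu_t,\qquad K_t=\gamma X_t^{-1}\phi_t,\qquad P_{t+1}=\gamma X_t^{-1}+\gamma^2I, \tag{5}$$

$$X_{t+1}=\gamma^{-1}\left[I-(I+\gamma X_t)^{-1}\right]+\gamma F_{t+1}. \tag{6}$$

Put $\Psi=e^{-\gamma A}$, $\bar X=(\Psi^{-1}-I)/\gamma$ and $V_t=\bar X-X_t$. The resolvent identity gives

$$(I+\gamma X_t)^{-1}=\Psi+\gamma\Psi V_t\Psi+\gamma^2\Psi V_t(I+\gamma X_t)^{-1}V_t\Psi .$$

As AMP do for linear recursions, we split $V_t=J_t+H_t$, where

$$J_{t+1}=\Psi J_t\Psi+\gamma Z_{t+1}+r_\gamma,\qquad J_0=V_0, \tag{7}$$

$$H_{t+1}=\Psi H_t\Psi+\gamma\Psi V_t(I+\gamma X_t)^{-1}V_t\Psi,\qquad H_0=0. \tag{8}$$

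Here $r_\gamma=\gamma^{-1}(\Psi^{-1}-2I+\Psi)-\gamma R=O(\gamma^3)$. The leading part of $J_t$ is $\sqrt\gamma\,\eta_t$, with

$$\eta_t=\sqrt\gamma\sum_{k\ge0}\Psi^kZ_{t-k}\Psi^k. \tag{9}$$

Equation (8) is nonlinear, but positivity will show that $H_t$ is of order $\gamma$.

The matrix $\eta_t$ records which directions have been poorly excited over roughly the last $1/\gamma$ steps. The Kalman filter raises its gain in those directions, and the LMS does not. We shall show that an arbitrary algorithm improves on the LMS only to the extent that $\eta_t$ can be estimated from its state.

## 3. Main results

### 3.1. Notations and definitions

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|\cdot\|_p$ for the $L_p$ norm. The notation $Y_t=\mathbf O(\gamma^k)$ means that, for every $p$, $\limsup_t\|Y_t\|_p\le C_p\gamma^k$ when $\gamma$ is small enough. For deterministic sequences, $x_t=\mathbf o(\gamma^k)$ means $\limsup_t|x_t|=o(\gamma^k)$ as $\gamma\to0$.

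We work in an orthonormal basis in which $A=\operatorname{diag}(a_1,\dots,a_d)$, and set $a=\min a_i$. Let $G$ be the centered Gaussian symmetric matrix with

$$\operatorname{cov}(G_{ij},G_{kl})=\frac{\sum_{t\in\mathbb Z}\operatorname{cov}(F_{0,ij},F_{t,kl})}{a_i+a_j+a_k+a_l}. \tag{10}$$

It is the limit in law of $\eta_t$ (Lemma 1). Define

$$T_1=\int_0^\infty e^{-\tau A}A^{-1}E(G^2)A^{-1}e^{-\tau A}d\tau,\qquad T_2=A^{-1}E(GA^{-1}G)A^{-1},$$

$$\Sigma=\sum_{t\in\mathbb Z}E\operatorname{tr}(A^{-1}Z_0A^{-1}Z_t).$$

Give the space $\mathbb S$ of symmetric matrices the inner product with squared norm

$$q(X)=\tfrac12\operatorname{tr}(XA^{-1}X)=\sum_{i,j}\frac{a_i+a_j}{4a_ia_j}X_{ij}^2 .$$

Direct substitution gives

$$\operatorname{tr}(RT_1)=Eq(G)=\Sigma/8,\qquad \operatorname{tr}(RT_2)=\Sigma/4. \tag{11}$$

The operator $\mathcal LX=AX+XA$ is self-adjoint and positive definite on $\mathbb S$. Let $\mathcal V$ be the covariance operator of $G$ on $\mathbb S$, with eigenvalues $\lambda_i$. Write $\mathcal I$ for mutual information in nats. The distortion-rate function of $G$ is given by reverse water-filling (Cover and Thomas (2006), Chapter 10):

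$$D(m):=\inf_{\mathcal I(G;\hat G)\le m}Eq(G-\hat G)=\min\Big\{\sum_i\lambda_ie^{-2m_i}:\ m_i\ge0,\ \sum_i m_i\le m\Big\}. \tag{12}$$

It is continuous, with $D(0)=\Sigma/8$ and $D(\infty)=0$.

### 3.2. Assumptions on the model

- **(H1)** The variables $\theta_0\sim\mathcal N(0,I)$, $v_t\sim\mathcal N(0,1)$, $w_t\sim\mathcal N(0,\gamma^2I)$ and the process $\phi=\{\phi_t\}_{t\in\mathbb Z}$ are mutually independent.
- **(H2)** The process $\phi$ is strictly stationary, its law does not depend on $\gamma$, all its moments are finite, and $R\succ0$. Its strong mixing coefficients $\alpha(k)$ decay faster than any power of $k$.
- **(H3)** There are $h\ge1$, $c>0$ and $C<\infty$ with the following property. Call a block of $h$ consecutive times *good* if the sum of $F_t$ over it lies between $cI$ and $c^{-1}I$. The probability that at most $cn$ of $n$ consecutive blocks are good is at most $Ce^{-cn}$.

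Under (H2), assumption (H3) holds whenever $\phi_t$ is a function of a stationary, irreducible, aperiodic and geometrically ergodic Markov chain. Indeed, the ergodic theorem gives $h$ and $c$ for which a block is good with probability at least $1/2$. For such chains, a function of $n$ states that changes by at most one when one state changes deviates from its mean by $x$ with probability at most $2e^{-x^2/(Cn)}$ (Dedecker and Gouëzel (2015)). Apply this to the number of good blocks, and decrease $c$ if necessary.

### 3.3. Assumptions on the algorithms

An *algorithm* is a sequence of states in a Polish space,

$$M_0=f(U_0),\qquad M_{t+1}=f_t(M_t,\phi_t,y_t,U_{t+1}),$$

together with estimates $\hat\theta_t$ that are functions of $M_t$. The $U_t$ are independent random seeds. All maps are measurable and otherwise arbitrary; they may depend on $\gamma$ and on the law of $\phi$. The *risk* is

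$$\mathcal R=\limsup_{t\to\infty}E(\tilde\theta_t^TR\tilde\theta_t).$$

This is the excess prediction error at an independent regressor.

Fix integers $k_\gamma\ge0$ with $\gamma k_\gamma\to0$, and write $\phi^+_t=(\phi_u)_{u\ge t-k_\gamma}$. The *memory* of the algorithm is

$$\limsup_{t\to\infty}\ \mathcal I(M_t;\phi\mid\phi_t^+).$$

Thus the last $k_\gamma$ regressors may be stored free of charge. By the chain rule, the memory is at most $\limsup_t\mathcal I(M_t;\phi)$. Let $\mathcal R^*(\gamma,m)$ be the infimum of the risk over algorithms with memory at most $m$.

### 3.4. The main results

Assume (H1-H3) throughout. The first result compares the optimal filter with the LMS.

**Theorem 1.** *The error covariances of the Kalman filter and of the tuned LMS are, respectively,*

$$EP_t=\gamma A^{-1}+\gamma^2\left(\tfrac12I+T_1+T_2\right)+\mathbf o(\gamma^2), \tag{13}$$

$$E(\tilde\theta_t\tilde\theta_t^T)=\gamma A^{-1}+\gamma^2\left(\tfrac12I+2T_1+T_2\right)+\mathbf o(\gamma^2). \tag{14}$$

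*Expansion (14) also holds for the gain $\gamma A^{-1}\phi_t$ if it is exponentially stable in every $L_p$, in the sense of (17).*

By (11), the smallest possible risk is $\rho(\gamma)+o(\gamma^2)$, where

$$\rho(\gamma)=\gamma\operatorname{tr}A+\gamma^2\left(\tfrac12\operatorname{tr}R+\tfrac38\Sigma\right).$$

The next result bounds the excess of any algorithm over this value. Put

$$\mathcal G_s=\sigma(M_s;\ \phi_u,\,u\ge s),\qquad \tilde\eta_s=\eta_s-E(\eta_s\mid\mathcal G_s).$$

**Theorem 2.** *For any family of algorithms indexed by $\gamma$,*

$$\mathcal R\ge\rho(\gamma)+\gamma^2\liminf_{s\to\infty}Eq(\tilde\eta_s)-o(\gamma^2).$$

This leads to the trade-off between error and memory.

**Theorem 3.** *For every $m\in[0,\infty]$,*

$$\liminf_{\gamma\to0}\frac{\mathcal R^*(\gamma,m)-\rho(\gamma)}{\gamma^2}\ge D(m). \tag{15}$$

*The limit exists and equals $D(m)$ in each of the following cases:*

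- **(i)** *$m=0$, where it is attained by the tuned LMS, or $m=\infty$;*
- **(ii)** *$\mathcal V$ commutes with $\mathcal L$, and $m$ is arbitrary;*
- **(iii)** *$\mathcal V$ is nonsingular, and $m$ exceeds a finite threshold that depends on the law of $\phi$.*

Case (ii) holds under any dependence if $R$ is a multiple of $I$. It also holds for any $R$ if the principal components of $\phi$ are independent centered processes, since (10) then vanishes unless $\{i,j\}=\{k,l\}$. Outside the three cases, only the lower bound is claimed. The proofs are in Appendices B and C.

## 4. Performance of adaptive tracking algorithms

The term $\frac12I$ in (13) and (14) does not involve the regressors. We call the rest of the second-order term the *penalty*. It is a linear function of the long-run covariance of $\{F_t\}$.

**Corollary 1.** *The penalty in the risk is $\Sigma/2$ for the tuned LMS and $3\Sigma/8$ for the best algorithm. For any other loss $E(\tilde\theta_t^TW\tilde\theta_t)$ with $W\succeq0$, at least one half of the LMS penalty is unavoidable. The constant one half is sharp.*

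**Proof:** The first claim follows from (11), and the second from $T_1,T_2\succeq0$. For sharpness, take $d=2$ and $\phi_t=(a_1\epsilon_t,a_2\epsilon_t')$ with independent uniform signs. Then $G$ has zero diagonal, and

$$\frac{(T_1+T_2)_{11}}{(2T_1+T_2)_{11}}=\frac{2a_1+a_2}{2a_1+2a_2}.$$

This tends to $1/2$ as $a_1/a_2\to0$. □

The ratio $3/4$ therefore depends neither on the dimension nor on the law of the regressors. The remaining quarter cannot be reduced by changing the step size, the normalization or the preconditioner.

**Corollary 2.** *Consider (2) with a deterministic initial value and any gain that is a function of $\gamma$, $t$ and $\phi_{t-k_\gamma},\dots,\phi_t$. Its risk is at least $\rho(\gamma)+\gamma^2\Sigma/8-o(\gamma^2)$.*

No stability assumption is needed; the proof is in Appendix C.

Theorem 3 can also be read in bits. The tuned LMS with a Gaussian initial value has memory zero (Lemma 6). An algorithm that keeps this LMS estimate and $B$ further bits has memory at most $B\log2$, however it updates and uses those bits.

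## 5. A worked-out example

Consider the example of AMP with Gaussian noises. Here $\phi_{t+1}=\kappa\phi_t+u_{t+1}$ is a stationary Gaussian autoregression with covariance $\alpha I$, and $v_t$ has variance $\sigma_v^2$. After dividing the observations by $\sigma_v$, assumptions (H1-H3) hold with $A=aI$ and $a=\sqrt\alpha/\sigma_v$. Wick's formula gives

$$\sum_t\operatorname{cov}(F_{0,ij},F_{t,kl})=a^4\,\frac{1+\kappa^2}{1-\kappa^2}\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

Thus $\mathcal V$ is a multiple of the identity on a space of dimension $d(d+1)/2$, and $\Sigma=a^2d(d+1)(1+\kappa^2)/(1-\kappa^2)$. By Theorem 3(ii), the smallest error variance per coordinate with memory $m$ is

$$\frac{\gamma\sigma_v}{\sqrt\alpha}+\gamma^2\left[\frac12+\frac{d+1}{8}\cdot\frac{1+\kappa^2}{1-\kappa^2}\left(3+e^{-4m/(d(d+1))}\right)\right]+o(\gamma^2). \tag{16}$$

The growth of the second-order coefficient as $|\kappa|\to1$ is shared by all algorithms. Each halving of its avoidable part costs exactly $d(d+1)/4$ bits, whatever the value of $\kappa$. For $d=10$ and $\kappa=0.9$, the bracket falls from $52.9$ at $m=0$ to $39.8$ at $m=\infty$.

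At $m=0$, formula (16) agrees with formulas (36) and (37) of the AMP preprint at step size $\gamma/(\sigma_v\sqrt\alpha)$, provided $1+2\kappa^2$ in their (37) is read as $1+3\kappa^2$. The moments listed just before that formula give $1+3\kappa^2$ when the cross term is counted twice.

## Appendix A. Fluctuations and products of random matrices

**Lemma 1.** *For every $p$ and all deterministic scalars $c_k$,*

$$\Big\|\sum_kc_kZ_k\Big\|_p\le C_p\Big(\sum_kc_k^2\Big)^{1/2},\qquad\|\eta_t\|_p\le C_p,\qquad\|\eta_{t+k}-\eta_t\|_p\le C_p\sqrt{\gamma k}.$$

*As $\gamma\to0$, $\eta_0$ converges to $G$ in law, with convergence of all moments.*

**Proof of Lemma 1:** The first inequality is Proposition 2(ii) of AMP. It holds for centered mixing sequences bounded in $L_{p+\delta}$ with $\sum_k\alpha(k)^{2\delta/(p(p+\delta))}<\infty$. The other two follow entry by entry, using

$$\eta_{t+k}=\Psi^k\eta_t\Psi^k+\sqrt\gamma\sum_{0\le j<k}\Psi^jZ_{t+k-j}\Psi^j.$$

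By the invariance principle for strongly mixing sequences (Doukhan, Massart and Rio (1994)), $\sqrt\gamma\sum_{0\le k<\tau/\gamma}Z_{-k}$ converges in finite-dimensional distributions to a Brownian motion $B(\tau)$. Its covariance is the long-run covariance of $Z$. Approximate the exponential weights in (9) in $L_2(\mathbb R_+)$ by step functions, and control the error by the first inequality. The limit of $\eta_0$ is $\int_0^\infty e^{-\tau A}dB(\tau)e^{-\tau A}$, which has covariance (10). The moments converge by uniform integrability. □

Let $\mathcal B\supset\sigma(\phi)$ be a $\sigma$-field independent of $(\theta_0,\hat\theta_0,v,w)$. For a $\mathcal B$-measurable gain, write

$$\Phi(t,s)=(I-g_{t-1}\phi_{t-1}^T)\cdots(I-g_s\phi_s^T),\qquad\Phi(s,s)=I.$$

Call the gain *regular* if, for every $p$, there are $C_p,\beta_p>0$ such that, for small $\gamma$ and all $t\ge s\ge0$,

$$\|g_t-\gamma A^{-1}\phi_t\|_p\le C_p\gamma^{3/2},\qquad\|\Phi(t,s)\|_p\le C_pe^{-\beta_p\gamma(t-s)}. \tag{17}$$

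**Lemma 2.** *If $|g_t-\bar g_t||\phi_t|\le C\gamma^{5/4}$ surely, the second bound in (17) holds. In particular $\bar g$ is regular. For $g=\bar g$, we also have $|\Phi(t,s)|\le C$ surely.*

**Proof of Lemma 2:** Conjugate each factor by $A^{1/2}$ and use the operator norm. We have

$$A^{1/2}(I-\bar g_t\phi_t^T)A^{-1/2}=(I+\gamma A^{-1/2}F_tA^{-1/2})^{-1},$$

which is a contraction. This proves the last claim, and shows that each factor for $g$ has norm at most $1+C\gamma^{5/4}$.

On a good block the regressors are bounded. The product over that block is $I-\gamma A^{-1/2}(\sum F_t)A^{-1/2}+O(\gamma^{5/4})$, and its norm is at most $e^{-c'\gamma}$ for some $c'>0$. With $n=\lfloor(t-s)/h\rfloor$, (H3) gives

$$E|\Phi(t,s)|^p\le C^pe^{Cp\gamma^{5/4}(t-s)}\left(e^{-pcc'\gamma n}+Ce^{-cn}\right).$$

This implies the bound for small $\gamma$. □

**Lemma 3.** *For a regular gain and every $p$, $\sup_{t\ge s}\|\Phi(t,s)-\Psi^{t-s}\|_p\to0$ as $\gamma\to0$.*

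**Proof of Lemma 3:** Fix $b$, and cut $[s,t)$ at the points $s_j=\min(s+jb,t)$. Then

$$\Phi(t,s)-\Psi^{t-s}=\sum_j\Phi(t,s_{j+1})\left[\Phi(s_{j+1},s_j)-\Psi^{s_{j+1}-s_j}\right]\Psi^{s_j-s}.$$

The bracket equals $\gamma A^{-1}\sum_{s_j\le u<s_{j+1}}Z_u$, up to $C_b\gamma^{3/2}$ in $L_{2p}$. By Lemma 1, its $L_{2p}$ norm is at most $C\gamma\sqrt b+C_b\gamma^{3/2}$. Also $\sum_j|\Psi^{jb}|\le C(1+1/(\gamma b))$. The upper limit of the supremum is thus at most $C/\sqrt b$, and $b$ is arbitrary. □

## Appendix B. Proof of Theorem 1

**Proposition 1.** *Expansion (13) holds. Moreover,*

$$P_t=\gamma A^{-1}+\mathbf O(\gamma^{3/2}),\qquad K_t=\gamma A^{-1}\phi_t+\gamma^{3/2}A^{-1}\eta_tA^{-1}\phi_t+\mathbf O(\gamma^2). \tag{18}$$

**Proof of Proposition 1:** Solving (7) gives $J_t=\sqrt\gamma\eta_t+\mathbf O(\gamma^2)$. By (8), $H_t\succeq0$. Since $X_t\succeq0$, we have $\operatorname{tr}(H_tV_t)\le\operatorname{tr}(H_t\bar X)$. Hence

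$$|V_t|^2=\operatorname{tr}(J_tV_t)+\operatorname{tr}(H_tV_t)\le\tfrac13|V_t|^2+\tfrac34|J_t|^2+\operatorname{tr}(H_t\bar X),$$

so that $|V_t|^2\le\frac98|J_t|^2+\frac32\operatorname{tr}(H_t\bar X)$. Take the trace in (8), and note that $\Psi^2+\frac32\gamma\bar X=I-\frac12\gamma A+O(\gamma^2)$. For small $\gamma$ we obtain, on every sample path,

$$\operatorname{tr}H_{t+1}\le\operatorname{tr}(\Psi^2H_t)+\gamma|V_t|^2\le\left(1-\tfrac14a\gamma\right)\operatorname{tr}H_t+\tfrac98\gamma|J_t|^2.$$

Minkowski's inequality gives $H_t=\mathbf O(\gamma)$. Therefore $V_t=\sqrt\gamma\eta_t+\mathbf O(\gamma)$ and

$$V_t(I+\gamma X_t)^{-1}V_t=\gamma\eta_t^2+\mathbf O(\gamma^{3/2}).$$

Taking expectations in (7) and (8), and using Lemma 1,

$$EV_t=\gamma^2\sum_{k\ge1}\Psi^kE(\eta_0^2)\Psi^k+\mathbf O(\gamma^{3/2})=\gamma AT_1A+\mathbf o(\gamma). \tag{19}$$

We next bound $X_t^{-1}$. The matrix $P_t$ is at most the conditional error covariance of the tuned LMS started at zero. By (3) and Lemma 2,

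$$P_t\preceq\Phi(t,0)\Phi(t,0)^T+\sum_{s<t}\Phi(t,s+1)(\bar g_s\bar g_s^T+\gamma^2I)\Phi(t,s+1)^T=\mathbf O(\gamma).$$

Thus $X_t^{-1}=\mathbf O(1)$ by (5). Now expand

$$X_t^{-1}=\sum_{k=0}^2(\bar X^{-1}V_t)^k\bar X^{-1}+(\bar X^{-1}V_t)^3X_t^{-1}.$$

The last term is $\mathbf O(\gamma^{3/2})$, and $\bar X^{-1}=A^{-1}-\frac\gamma2I+O(\gamma^2)$. Together with (19), this gives

$$X_t^{-1}=A^{-1}+\sqrt\gamma A^{-1}\eta_tA^{-1}+\mathbf O(\gamma),\qquad EX_t^{-1}=A^{-1}+\gamma\left(T_1+T_2-\tfrac12I\right)+\mathbf o(\gamma).$$

Substitution in (5) completes the proof. □

For any algorithm, put $\Delta_t=\hat\theta_t^K-\hat\theta_t$ and $\mathcal F_t=\sigma(\phi;\ y_s,\,s<t;\ U_s,\,s\le t)$. Given $\mathcal F_t$, the law of $\theta_t$ is $\mathcal N(\hat\theta_t^K,P_t)$. Hence

$$E(\tilde\theta_t\tilde\theta_t^T)=EP_t+E(\Delta_t\Delta_t^T). \tag{20}$$

Given $\mathcal F_t$, the innovations $\nu_u$, $u\ge t$, are independent centered Gaussian variables. Their variances are $\sigma_u^2=1+\phi_u^TP_u\phi_u=1+\mathbf O(\gamma)$.

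**Proposition 2.** *Let $\hat\eta_t$ be symmetric and jointly stationary with $\phi$. Assume $\|\hat\eta_0\|_p\le C_p$ for all $p$, and $\|\hat\eta_1-\hat\eta_0\|_4\to0$ as $\gamma\to0$. Let $g$ be a regular gain with*

$$g_t=\gamma A^{-1}\phi_t+\gamma^{3/2}A^{-1}\hat\eta_tA^{-1}\phi_t+\mathbf O(\gamma^2).$$

*Then algorithm (2), started from a deterministic or independent Gaussian value, satisfies*

$$E(\Delta_t\Delta_t^T)=\gamma^2\int_0^\infty e^{-\tau A}A^{-1}E\left[(\eta_0-\hat\eta_0)^2\right]A^{-1}e^{-\tau A}d\tau+\mathbf o(\gamma^2).$$

*In particular, its risk is $\rho(\gamma)+\gamma^2Eq(\eta_0-\hat\eta_0)+o(\gamma^2)$.*

**Proof of Proposition 2:** Subtracting (2) from (5) gives

$$\Delta_{t+1}=(I-g_t\phi_t^T)\Delta_t+(K_t-g_t)\nu_t.$$

Condition on $\mathcal B$. Up to a term that vanishes as $t\to\infty$, $E(\Delta_t\Delta_t^T)$ equals

$$\sum_{s<t}E\left[\sigma_s^2\,\Phi(t,s+1)(K_s-g_s)(K_s-g_s)^T\Phi(t,s+1)^T\right].$$

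Put $Q_s=\eta_s-\hat\eta_s$. By (17), (18) and Lemma 3, this sum is

$$\gamma^3\sum_{k\ge0}\Psi^kA^{-1}E\left[Q_0A^{-1}F_0A^{-1}Q_0\right]A^{-1}\Psi^k+\mathbf o(\gamma^2).$$

For fixed $b$, stationarity and $\|Q_k-Q_0\|_4\to0$ give

$$E\left[Q_0A^{-1}F_0A^{-1}Q_0\right]=E\Big[Q_0A^{-1}\Big(\frac1b\sum_{k=0}^{b-1}F_k\Big)A^{-1}Q_0\Big]+o(1).$$

By Lemma 1, the right side is $EQ_0^2+O(b^{-1/2})+o(1)$. Let $\gamma\to0$ and then $b\to\infty$. The risk follows from (20) and $\int_0^\infty e^{-2\tau A}d\tau=\frac12A^{-1}$. □

**Proof of Theorem 1:** Combine Proposition 1, (20), and Proposition 2 with $\hat\eta=0$. □

## Appendix C. Proof of Theorems 2 and 3

### C.1. The lower bounds

Since $Eq(\tilde\eta_s)$ is bounded, it suffices to prove Theorem 2 along a sequence $\gamma\to0$ on which $\mathcal R\le\rho(\gamma)+C\gamma^2$. By (13) and (20), there are then times $t_\gamma$ such that

$$\|\Delta_s\|_2\le C\gamma\qquad(s\ge t_\gamma). \tag{21}$$

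We take $t_\gamma$ so large that the estimates (18) also hold in $L_{16}$ from that time on. Until the end of the proof of Theorem 2, all times exceed $t_\gamma$, and all limits as $\gamma\to0$ are uniform in these times.

The behavior of the algorithm from time $s$ on is measurable with respect to

$$\mathcal H_s=\mathcal G_s\vee\sigma(y_u,U_{u+1}:\ u\ge s).$$

The next lemma says that later observations do not restore the forgotten part of $\eta_s$.

**Lemma 4.** *Under (21), $\|E(\tilde\eta_s\mid\mathcal H_s)\|_p\to0$ for every $p$.*

**Proof of Lemma 4:** Let $\zeta=(\theta_s-\hat\theta_s)/\sqrt\gamma$. The field $\mathcal H_s$ is contained in the one generated by $\mathcal G_s$, $\zeta$ and $(v_u,w_{u+1},U_{u+1})_{u\ge s}$. The last family is independent of $(\mathcal F_s,\zeta)$. It is therefore enough to treat $E(\tilde\eta_s\mid\mathcal G_s,\zeta)$.

Given $\mathcal F_s$, the law of $\zeta$ is $\mathcal N(\Delta_s/\sqrt\gamma,P_s/\gamma)$. By (18) and (21), its total variation distance $\pi_s$ from the fixed law $\mathcal N(0,A^{-1})$ tends to zero in probability.

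Let $f$ be $\mathcal G_s\vee\sigma(\zeta)$-measurable with $|f|\le1$. Integrating $\zeta$ against the fixed law shows that $E(f\mid\mathcal F_s)$ is within $2\pi_s$ of a $\mathcal G_s$-measurable variable. Since $\tilde\eta_s$ is $\mathcal F_s$-measurable and $E(\tilde\eta_s\mid\mathcal G_s)=0$,

$$|E(\tilde\eta_sf)|\le2E(|\tilde\eta_s|\pi_s)\to0.$$

This proves convergence in $L_1$. The general case follows by interpolation, since $\tilde\eta_s$ is bounded in every $L_p$. □

**Proof of Theorem 2:** We test $\Delta_t$ against the correction that the algorithm is unable to make. Fix $\delta\in(0,1)$ and $N\ge1$. Put $n=\lfloor\delta/\gamma\rfloor$ and $s_j=t-jn$. For $1\le j\le N$, define

$$b_j=\sqrt\gamma\sum_{u=s_j}^{s_j+n-1}A^{-1}\phi_u\nu_u,\qquad\xi_j=e^{-j\delta A}\tilde\eta_{s_j}b_j,\qquad\chi_j=E\left|e^{-j\delta A}\tilde\eta_{s_j}\right|^2.$$

Given $\mathcal F_{s_j}$, the vector $b_j$ is centered Gaussian with covariance $\gamma\sum_u\sigma_u^2A^{-1}F_uA^{-1}$. This covariance tends to $\delta I$ in $L_4$. Thus the $\xi_j$ are orthogonal and bounded in $L_4$, and

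$$E\Big|\sum_j\xi_j\Big|^2=\delta\sum_j\chi_j+o(1). \tag{22}$$

We claim that, with $C$ independent of $\delta$ and $N$,

$$\left|\gamma^{-1}E\langle A\Delta_t,\xi_j\rangle-\delta\chi_j\right|\le C\delta^{3/2}e^{-aj\delta}+o(1). \tag{23}$$

Write $s=s_j$ and $e_u=y_u-\phi_u^T\hat\theta_u=\nu_u+\phi_u^T\Delta_u$. For any algorithm,

$$\Delta_{u+1}=(I-\bar g_u\phi_u^T)\Delta_u+(K_u-\bar g_u)\nu_u+\left[\bar g_ue_u-(\hat\theta_{u+1}-\hat\theta_u)\right].$$

For $u\ge s$, the bracket is $\mathcal H_s$-measurable. With $\Phi$ built from $\bar g$, it follows that

$$\Delta_t=\Phi(t,s)\Delta_s+S+S',\qquad S=\sum_{u=s}^{t-1}\Phi(t,u+1)(K_u-\bar g_u)\nu_u,$$

where $S'$ is $\mathcal H_s$-measurable. Lemma 2 and (18) give $\|S\|_2=O(\gamma)$. Since $\Phi$ is surely bounded, (21) then gives $\|S'\|_2=O(\gamma)$. We treat the three terms in turn.

*The first term* is $\mathcal F_s$-measurable, and hence orthogonal to $\xi_j$.

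*The term $S'$.* Let $b_j'$ be defined like $b_j$, with $e_u$ in place of $\nu_u$. It is $\mathcal H_s$-measurable, and $\|b_j-b_j'\|_{4/3}\le C\sqrt\gamma$ by (21). Therefore

$$E(\tilde\eta_sb_j\mid\mathcal H_s)=E(\tilde\eta_s\mid\mathcal H_s)b_j'+E\left(\tilde\eta_s(b_j-b_j')\mid\mathcal H_s\right)$$

tends to zero in $L_1$, by Lemma 4 and Hölder's inequality. It is bounded in $L_4$, so it tends to zero in $L_2$. Hence $\gamma^{-1}E\langle AS',\xi_j\rangle\to0$.

*The term $S$.* Conditioning on $\mathcal F_s$ leaves only the innovations of block $j$. By (18) and Lemma 3,

$$\begin{aligned}\gamma^{-1}E\langle AS,\xi_j\rangle&=\gamma^{-1/2}\sum_{u=s}^{s+n-1}E\left[\sigma_u^2\left\langle A\Phi(t,u+1)(K_u-\bar g_u),\ e^{-j\delta A}\tilde\eta_sA^{-1}\phi_u\right\rangle\right]\\&=\gamma\sum_{u=s}^{s+n-1}E\left\langle\Psi^{t-u-1}\eta_uA^{-1}\phi_u,\ e^{-j\delta A}\tilde\eta_sA^{-1}\phi_u\right\rangle+o(1).\end{aligned}$$

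By Lemma 1, $\|\Psi^{t-u-1}\eta_u-e^{-j\delta A}\eta_s\|_2\le C\sqrt\delta+o(1)$ on the block. Making this replacement costs the right side of (23). Since $\gamma\sum_uA^{-1}F_uA^{-1}\to\delta I$ in $L_2$, what remains is

$$\delta E\operatorname{tr}(\eta_se^{-2j\delta A}\tilde\eta_s)+o(1)=\delta\chi_j+o(1).$$

The equality holds because $\eta_s-\tilde\eta_s$ is $\mathcal G_s$-measurable. This proves (23).

The inequality $|x|^2\ge2\langle x,\xi\rangle-|\xi|^2$, together with (22) and (23), yields

$$\gamma^{-2}E|A\Delta_t|^2\ge\delta\sum_{j=1}^NE\left|e^{-j\delta A}\tilde\eta_{t-jn}\right|^2-C\sqrt\delta-o(1).$$

Take Cesàro means in $t$, which removes the shifts $jn$. With $\Omega=\delta\sum_{j=1}^Ne^{-2j\delta A}$, we obtain

$$\gamma^{-2}\limsup_tE|A\Delta_t|^2\ge\liminf_sE\operatorname{tr}(\tilde\eta_s\Omega\tilde\eta_s)-C\sqrt\delta-o(1).$$

Let $\gamma\to0$, then $N\to\infty$, then $\delta\to0$. The matrix $\Omega$ tends to $\frac12A^{-1}$, while $\|\tilde\eta_s\|_2$ stays bounded. We conclude by (13) and (20). □

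**Lemma 5.** *If the memory is at most $m$, then $\liminf_{\gamma\to0}\liminf_sEq(\tilde\eta_s)\ge D(m)$.*

**Proof of Lemma 5:** We may assume $m<\infty$. Choose a sequence $\gamma\to0$ and times $s=s(\gamma)$ that realize the double lower limit, and for which $\mathcal I(M_s;\phi\mid\phi_s^+)\le m+\gamma$. Write $\hat\eta=E(\eta_s\mid\mathcal G_s)=f(M_s,\phi_s^+)$. Put $l=\lceil\gamma^{-1/2}\rceil$ and $\eta'=\eta_{s-k_\gamma-l}$. By Lemma 1, $\|\eta'-\eta_s\|_2\to0$.

Using fresh randomness, draw $M'$ from the conditional law of $M_s$ given $\phi_s^+$. Set $\hat\eta'=f(M',\phi_s^+)$. The conditional mutual information is the relative entropy of the law of $(M_s,\phi)$ with respect to that of $(M',\phi)$. By data processing, the relative entropy of $(\eta',\hat\eta)$ with respect to $(\eta',\hat\eta')$ is at most $m+\gamma$.

These variables are bounded in $L_2$. Along a subsequence, $(\eta',\hat\eta)$ therefore converges in law to some $(G,\hat G)$. The variable $\hat\eta'$ has the same law as $\hat\eta$. Functions of $\eta'$ and of $\hat\eta'$ bounded by one have covariance at most $4\alpha(l)$, which tends to zero. Hence $(\eta',\hat\eta')$ converges to the product of the laws of $G$ and $\hat G$.

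Relative entropy is jointly lower semicontinuous, so $\mathcal I(G;\hat G)\le m$. Fatou's lemma gives $\liminf Eq(\tilde\eta_s)\ge Eq(G-\hat G)\ge D(m)$. □

Theorem 2 and Lemma 5 prove (15).

**Proof of Corollary 2:** Take $M_s=(\hat\theta_s,\phi_{s-k_\gamma},\dots,\phi_{s-1})$, and assume that the risk is finite. Fix $\gamma$. Given $\phi$, the vector $(1+\gamma^2s)^{-1/2}\hat\theta_s$ is Gaussian. Since $\tilde\theta_s$ is eventually bounded in $L_2$, the conditional mean and covariance tend in probability to $0$ and $I$ as $s\to\infty$.

Put $\eta_s^\circ=\eta_s-E(\eta_s\mid\phi_s^+)$. The total variation argument of Lemma 4 gives $E(\eta_s^\circ\mid\hat\theta_s,\phi_s^+)\to0$ in $L_2$. Equivalently, $\|\tilde\eta_s-\eta_s^\circ\|_2\to0$. The state $(\phi_{s-k_\gamma},\dots,\phi_{s-1})$ has memory zero, so Lemma 5 gives $\liminf_sEq(\eta_s^\circ)\ge\Sigma/8-o(1)$. Apply Theorem 2. □

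### C.2. An algorithm that attains the bound

Let $\Xi$ be a positive definite operator on $\mathbb S$ such that $\Lambda=\mathcal L\Xi+\Xi\mathcal L\succeq0$. Let $\varepsilon_t$ be independent standard Gaussian elements of $\mathbb S$. The state is $(\hat\theta_t,Y_t)$, with $Y_0=0$ and $\hat\theta_0\sim\mathcal N(0,I)$ drawn independently. It is updated by (2) and

$$Y_{t+1}=\Psi Y_t\Psi+\sqrt\gamma\,(Z_t+\Lambda^{1/2}\varepsilon_{t+1}),\qquad\hat\eta_t=\mathcal V(\mathcal V+\Xi)^{-1}Y_t,$$

$$g_t=\bar g_t+\gamma^{3/2}A^{-1}\hat\eta_tA^{-1}\phi_t\,\mathbf 1\left\{(1+|\hat\eta_t|)|\phi_t|^2\le\gamma^{-1/4}\right\}. \tag{24}$$

By Lemmas 1 and 2, this gain is regular with $\mathcal B=\sigma(\phi,\varepsilon)$. The indicator vanishes with probability $O(\gamma^r)$ for every $r$.

Up to a transient that decays geometrically in every $L_p$, $Y_t$ is the sum of $\eta_{t-1}$ and an independent stationary Gaussian process. The covariance of that process is $\gamma\sum_{k\ge0}e^{-k\gamma\mathcal L}\Lambda e^{-k\gamma\mathcal L}$, which tends to $\Xi$. Proposition 2 applies to the stationary version of $\hat\eta_t$ and gives

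$$\mathcal R=\rho(\gamma)+\gamma^2\operatorname{tr}\left(\mathcal V-\mathcal V(\mathcal V+\Xi)^{-1}\mathcal V\right)+o(\gamma^2). \tag{25}$$

**Lemma 6.** *Fix a small $\gamma$. For the gain (24), and for the gain $\bar g$ with the same initialization, $\mathcal I(\hat\theta_t;\mathcal B)\to0$ as $t\to\infty$.*

**Proof of Lemma 6:** Given $\mathcal B$, the vector $\hat\theta_t=\theta_t+\tilde\theta_t$ is centered Gaussian. Write its covariance as $(1+\gamma^2t)\Theta_t$. Comparison with the law of $\theta_t$ gives

$$2\,\mathcal I(\hat\theta_t;\mathcal B)\le E\left[\operatorname{tr}(\Theta_t-I)-\log\det\Theta_t\right].$$

By (3) and (17), $\tilde\theta_t$ is bounded in $L_8$. The conditional Cauchy-Schwarz inequality then gives $\|\Theta_t-I\|_4=O(t^{-1/2})$. It remains only to control $-\log\det\Theta_t$ on the event $|\Theta_t-I|>1/2$, which has probability $O(t^{-2})$.

The random initial value gives $(1+\gamma^2t)\Theta_t\succeq\Phi(t,0)\Phi(t,0)^T$. By the truncation in (24),

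$$\det(I-g_s\phi_s^T)=1-\phi_s^Tg_s\ge\tfrac12(1+\gamma\phi_s^TA^{-1}\phi_s)^{-1}.$$

Hence the positive part of $-\log\det\Theta_t$ is $O(t)$ in $L_4$. By Hölder's inequality, its expectation on that event is $O(t\cdot t^{-3/2})$, which tends to zero. □

**Proof of Theorem 3:** Only attainment remains. Case (i) follows from Theorem 1, (11) and Lemma 6.

For the algorithm (24), the chain rule gives $\mathcal I(M_t;\phi)\le\mathcal I(Y_t;\phi)+\mathcal I(\hat\theta_t;\mathcal B)$. The variable $Y_t$ is a function of $\phi$ plus independent Gaussian noise. The Gaussian maximum entropy bound and Lemma 6 show that the memory is at most

$$\tfrac12\log\det(I+\Xi^{-1}\mathcal V)+o(1). \tag{26}$$

In case (ii) with $0<m<\infty$, take a common eigenbasis of $\mathcal V$ and $\mathcal L$. Choose $m_i>0$ with $\sum m_i<m$. Let $\Xi$ be diagonal with entries $\lambda_i/(e^{2m_i}-1)$, or $1$ if $\lambda_i=0$. Then $\Lambda\succeq0$, and (26) is less than $m$ for small $\gamma$. The trace in (25) equals $\sum\lambda_ie^{-2m_i}$, whose infimum is $D(m)$ by (12).

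In case (iii), take $\Xi^{-1}=\lambda^{-1}I-\mathcal V^{-1}$ with $0<\lambda<\min\lambda_i$. For all sufficiently small $\lambda$,

$$\Xi^{-1}\Lambda\Xi^{-1}=2\lambda^{-1}\mathcal L-\mathcal L\mathcal V^{-1}-\mathcal V^{-1}\mathcal L\succeq0.$$

The main term of (26) is $m'=\frac12\sum_i\log(\lambda_i/\lambda)$, and the trace in (25) is $\lambda\dim\mathbb S=D(m')$. Every sufficiently large $m'$ arises in this way. Let $m'$ increase to $m$ and use the continuity of $D$. □

## References

[1] R. Aguech, E. Moulines and P. Priouret, On a perturbation approach for the analysis of stochastic tracking algorithms, *SIAM J. Control Optim.*, vol. 39, 2000.

[2] H. J. Butterweck, Iterative analysis of the steady-state weight fluctuations in LMS-type adaptive filters, *IEEE Trans. Signal Proc.*, vol. 47, pp. 2558–2561, 1999.

[3] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

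[4] J. Dedecker and S. Gouëzel, Subgaussian concentration inequalities for geometrically ergodic Markov chains, *Electron. Commun. Probab.*, vol. 20, 2015.

[5] P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 30, 1994.

[6] A. Durmus, E. Moulines, A. Naumov and S. Samsonov, Finite-time high-probability bounds for Polyak-Ruppert averaged iterates of linear stochastic approximation, arXiv:2207.04475, 2022.

[7] B. Efron and D. Hinkley, Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information, *Biometrika*, vol. 65, 1978.

[8] L. Guo and L. Ljung, Performance analysis of general tracking algorithms, *IEEE Trans. Automat. Control*, vol. 40, 1995.

[9] R. Jenkinson Alvarez, Prediction is not a sufficient memory state, arXiv:2610.13881, 2026.

[10] S. Kumar *et al*, Continual learning as computationally constrained reinforcement learning, arXiv:2307.04345, 2023.

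[11] X. Li and W. B. Wu, Gaussian limits for SGD without stationary moments, arXiv:2610.05599, 2026.

[12] L. Ljung and S. Gunnarsson, Adaptation and tracking in system identification: a survey, *Automatica*, vol. 26, pp. 7–21, 1990.

[13] R. Ravikanth and S. Meyn, Bounds on achievable performance in the identification and adaptive control of time-varying systems, *IEEE Trans. Automat. Control*, vol. 44, 1999.

[14] V. Sharan, A. Sidford and G. Valiant, Memory-sample tradeoffs for linear regression with small error, arXiv:1904.08544, 2019.
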